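# A Linear-Algebraic Perspective on Minimal Peer Prediction

Claude

*Autonomous unpublished manuscript*

Frongillo and Witkowski showed that minimal peer prediction mechanisms with finitely many signals and one peer are equivalent to power diagrams. They also showed that a truthful mechanism is unique up to positive-affine transformations, provided that the belief model constraint is maximal and the closures of its regions meet in exactly one belief, which has full support. We give self-contained proofs of both statements under the original hypotheses. The first is a completion of the square, as before. Our contribution concerns the second, whose original proof rests on the theory of simple cell complexes. We replace that theory with one matrix inversion: after adding constants to the payments, the quotient of two truthful mechanisms preserves the argmax of every vector, and $m$ test vectors, one per signal, determine its form.

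Additional Key Words and Phrases: Peer Prediction, Information Elicitation, Power Diagrams

## 1. INTRODUCTION

A platform that collects product ratings or image labels usually has no answer key. Peer prediction [Miller et al. 2005] rewards honesty anyway, by paying each participant according to her own report and that of a peer. A *minimal* mechanism asks for nothing beyond these reports. Examples include Output Agreement, the 1/p Mechanism [Jurca and Faltings 2011], and the Shadowing Method [Witkowski and Parkes 2012a]. Each is truthful under its own constraint on the participants' beliefs. A designer therefore wants to know which constraints admit a truthful mechanism, and how much freedom remains once the constraint is fixed.

Frongillo and Witkowski [2017], henceforth FW, answer both questions. Building on Lambert and Shoham [2009] and Frongillo and Kash [2014], they show that the constraints induced by mechanisms are exactly the power diagrams [FW, Theorem 3.4]. They then show that a maximal constraint whose regions meet in a single full-support belief determines its mechanism up to positive-affine transformations [FW, Theorem 4.1].

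The first theorem is an algebraic identity, and the difficulty lies in the second. Its proof turns the mechanism into a power diagram, moves the sites into the affine hull of the simplex, extends the diagram to that hull, and argues that the extension is a simple cell complex. Following Frongillo and Kash [2014], it then applies two lemmas of Aurenhammer [1987a; 1987b] and translates the conclusion back into payments.

Another route compares payment vectors one pair of reports at a time. Two reports whose regions share a facet have a payment difference that is fixed up to a positive factor. This idea appears in the study of best response equivalence by Morris and Ui [2004], who use Farkas' Lemma, and in the linear program of Borgwardt and Frongillo [2017]. It handles more general diagrams. To obtain uniqueness from it, however, one must establish which facets exist and then use linear independence to equate the factors around triangles of reports. Gilboa and Schmeidler [2003] prove a related uniqueness theorem from stronger data, namely a ranking of all actions at every belief.

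The work closest to our argument comes from classification. Mattei and Loureiro [2026, Section 5] and Kirscher et al. [2026, Appendix A.2] characterize the affine maps that preserve the argmax of every vector; their linear parts have the form $\alpha I+\mathbf 1c^\top$ with $\alpha>0$. Zhu et al. [2024] study the analogous question for label noise, and their test distributions include those that are uniform on all labels but one. In our language, these results concern the constraint of Output Agreement.

*Our Results.* We show that the full uniqueness theorem reduces to this special case by a change of coordinates. Its hypotheses make the payment matrix invertible once a constant is added to every entry, and $M'M^{-1}$ then preserves the argmax. The special case is known, but we prove it too, in a few lines, so that nothing is imported. The resulting argument uses no sites, facets, cell complexes, or duality.

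In Section 3 we prove the equivalence with power diagrams. That proof is compressed, but its idea is the classical one and we claim no novelty for it. The simplification we do claim is the proof of uniqueness, which consists of Lemma 3.2 and the proof of Theorem 4.1. In Section 5 we reuse the inverse matrix to recover FW's representation by the quadratic scoring rule, under the same hypotheses as uniqueness.

## 2. PRELIMINARIES

We use the model of FW, written in matrix notation.

### 2.1. Model

Each agent observes a signal in $[m]=\{1,\dots,m\}$, where $m\ge2$, and forms a posterior belief about the signal of her peer. Beliefs are column vectors in the probability simplex $\Delta_m\subset\mathbb R^m$. A *belief model* assigns a posterior to each signal.

We write $e_s$ for the $s$th unit vector, $\mathbf 1$ for the all-ones vector, and $\operatorname{cl}$ for closure. For $x\in\mathbb R^m$, $\operatorname{argmax}x$ is the set of indices at which $x$ is largest. This set is unchanged if we scale $x$ by a positive number or add a multiple of $\mathbf 1$.

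### 2.2. Peer Prediction Mechanisms

A *mechanism* is a matrix $M\in\mathbb R^{m\times m}$, which pays $M(s,t)$ to an agent who reports $s$ when her peer reports $t$. If the peer is honest and the agent has belief $p$, then reporting $s$ earns $(Mp)_s$ in expectation. Her *best reports* are thus $\operatorname{argmax}Mp$. The constraint *induced* by $M$ is the collection $\mathcal D^M$ of sets
$$D^M_s=\{p\in\Delta_m:\operatorname{argmax}Mp=\{s\}\}.$$

*Definition 2.1.* A *belief model constraint* $\mathcal D$ is a collection of disjoint sets $D_1,\dots,D_m\subseteq\Delta_m$. It is *maximal* if $\bigcup_s\operatorname{cl}(D_s)=\Delta_m$. A belief model satisfies $\mathcal D$ if, for each $s$, its posterior after signal $s$ lies in $D_s$.

When we speak of truthfulness for $\mathcal D$, we take every $D_s$ to be nonempty, since otherwise no belief model satisfies $\mathcal D$. This is automatic under the hypotheses of Theorem 4.1. We assume nothing else about the shape of the sets.

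*Definition 2.2.* A mechanism $M$ is *truthful for* $\mathcal D$ if, under every belief model satisfying $\mathcal D$, the observed signal is always the only best report. Equivalently, $D_s\subseteq D_s^M$ for all $s$.

This is strict truthfulness in ex post subjective equilibrium [Witkowski and Parkes 2012b], so different agents may hold different belief models.

*Definition 2.3.* A *positive-affine transformation* of $M$ is a mechanism $\alpha M+\mathbf 1f^\top$ with $\alpha>0$ and $f\in\mathbb R^m$. Its payments are $\alpha M(s,t)+f(t)$.

These transformations form a group. They preserve best reports, and hence truthfulness, because $(\alpha M+\mathbf 1f^\top)p=\alpha Mp+(f\cdot p)\mathbf 1$.

### 2.3. Power Diagrams

*Definition 2.4.* The *power diagram* with sites $v^1,\dots,v^m\in\mathbb R^m$ and weights $w(1),\dots,w(m)\in\mathbb R$ consists of $m$ cells. The cell $\operatorname{cell}(v^s)$ is the set of $p\in\Delta_m$ for which $s$ is the only index minimizing $\|p-v^s\|^2-w(s)$. When all weights vanish, it is a *Voronoi diagram*.

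## 3. MECHANISMS AND POWER DIAGRAMS

We first prove the equivalence, and then describe how a maximal constraint determines best reports.

### 3.1. Equivalence to Power Diagrams

The proof is the standard linearization of the power distance [Aurenhammer 1987b], which FW also use.

**THEOREM 3.1** (FW, Theorem 3.4). *For every mechanism $M$, the induced constraint $\mathcal D^M$ is a power diagram. For every power diagram there is a mechanism $M$ with $D^M_s=\operatorname{cell}(v^s)$ for all $s$.*

PROOF. For $p\in\Delta_m$, a site $v$, and a weight $w$,
$$w-\|p-v\|^2=r\cdot p-\|p\|^2,\qquad\text{where } r=2v+(w-\|v\|^2)\mathbf 1 .$$
Every $r\in\mathbb R^m$ arises in this way, by taking $v=r/2$ and $w=\|v\|^2$. Match the $s$th site and weight with the $s$th row $r$ of $M$. Since $\|p\|^2$ does not depend on $s$, the indices minimizing $\|p-v^s\|^2-w(s)$ are exactly those maximizing $(Mp)_s$. □

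### 3.2. Maximal Constraints

Truthfulness prescribes the best report only on the sets $D_s$. For a maximal constraint, this already settles the best reports at every belief, including ties.

**LEMMA 3.2.** *Let $M$ be truthful for a maximal constraint $\mathcal D$. Then for all $p\in\Delta_m$ and $s\in[m]$,*
$$s\in\operatorname{argmax}Mp\iff p\in\operatorname{cl}(D_s).$$

PROOF. The implication "$\Leftarrow$" holds by continuity. For "$\Rightarrow$", pick $q\in D_s$ and let $p_\varepsilon=(1-\varepsilon)p+\varepsilon q$ with $0<\varepsilon<1$. As $s$ is a best report at $p$ and the only one at $q$, it is the only one at $p_\varepsilon$. By maximality $p_\varepsilon$ lies in some $\operatorname{cl}(D_t)$, and "$\Leftarrow$" forces $t=s$. Now let $\varepsilon\to0$. □

**COROLLARY 3.3.** *A constraint $\mathcal D$ with nonempty sets admits a truthful mechanism if and only if some power diagram satisfies $D_s\subseteq\operatorname{cell}(v^s)$ for all $s$. If $\mathcal D$ is maximal, every such diagram has $\operatorname{cl}(D_s)=\operatorname{cl}(\operatorname{cell}(v^s))$ for all $s$.*

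PROOF. The first claim is Theorem 3.1 combined with Definition 2.2. For the second, apply Lemma 3.2 to a mechanism inducing the diagram, which gives $\operatorname{cell}(v^s)\subseteq\operatorname{cl}(D_s)$. □

This is the precise sense of [FW, Corollary 3.5]. The closures are needed, because deleting one point from a cell affects neither maximality nor truthfulness.

## 4. UNIQUENESS

For intuition, take $m=3$ and Output Agreement, $M=I$. Let $M'$ be another mechanism with the same best reports. At the belief $(0,\frac12,\frac12)$, reports 2 and 3 tie under $M'$, and report 1 trails them by some margin. The other two edge midpoints give margins for reports 2 and 3. The three midpoints average to the uniform belief, where all reports tie, so the three margins are equal. Since the midpoints span $\mathbb R^3$, this makes $M'$ a positive-affine transformation of $I$.

The general case is the same argument in the coordinates $x=Mp$, in which $M$ becomes the identity.

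**THEOREM 4.1** (FW, Theorem 4.1). *Let $\mathcal D$ be a maximal constraint with $\bigcap_s\operatorname{cl}(D_s)=\{y\}$, where $y(s)>0$ for all $s$, and let $M$ be truthful for $\mathcal D$. Then the mechanisms truthful for $\mathcal D$ are exactly the positive-affine transformations of $M$.*

PROOF. Positive-affine transformations preserve truthfulness. Conversely, let $M'$ be truthful for $\mathcal D$. By Lemma 3.2, $M$ and $M'$ have the same best reports at every belief, and $y$ is the only belief at which all reports tie. After adding a constant to the entries of each matrix, we may therefore assume
$$My=M'y=\mathbf 1 .$$

*Step 1: Inverting $M$.* Let $z\in\mathbb R^m$. For large $b$ the vector $z+by$ has positive entries, so $z=ap-by$ for some $a>0$ and $p\in\Delta_m$. Then $Mz=aMp-b\mathbf 1$ and $M'z=aM'p-b\mathbf 1$, so
$$\operatorname{argmax}Mz=\operatorname{argmax}Mp=\operatorname{argmax}M'p=\operatorname{argmax}M'z .$$
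If $Mz=0$, then all reports tie at $p$, so $p=y$. Thus $z$ is a multiple of $y$, and $My=\mathbf 1$ forces $z=0$. Hence $M$ is invertible, and $L=M'M^{-1}$ satisfies
$$L\mathbf 1=\mathbf 1,\qquad \operatorname{argmax}Lx=\operatorname{argmax}x\quad\text{for all }x\in\mathbb R^m. \tag{1}$$

*Step 2: Reading off $L$.* Take $x=-e_s$ in Eq. 1. Its argmax is $[m]\setminus\{s\}$, so
$$Le_s=\alpha_se_s+c_s\mathbf 1\qquad\text{for some }\alpha_s>0,\ c_s\in\mathbb R .$$
Summing over $s$ gives $\mathbf 1=(\alpha_1,\dots,\alpha_m)^\top+(\sum_sc_s)\mathbf 1$, so the $\alpha_s$ share a common value $\alpha$. Therefore $L=\alpha I+\mathbf 1c^\top$, and
$$M'=LM=\alpha M+\mathbf 1(c^\top M). \qquad □$$

Step 2 is the known description of argmax-preserving matrices, and its test vectors agree with the distributions of Zhu et al. [2024] mentioned above, up to shifting and scaling. The summation is the familiar argument that a projective map fixing a projective frame is the identity.

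The theorem applies to the three mechanisms of the introduction, as in [FW, Corollary 4.2]. Up to positive-affine transformations, Output Agreement is $I$, the 1/p Mechanism is $\operatorname{diag}(y)^{-1}$, and the Shadowing Method is $I-y\mathbf 1^\top$. The last form follows by expanding the quadratic score in its definition.

**COROLLARY 4.2.** *Let $y\in\Delta_m$ have full support. Up to positive-affine transformations, each mechanism below is the only one truthful for the constraint in which $D_s$ consists of the beliefs $p$ satisfying the stated inequality for all $t\ne s$:*

1. *Output Agreement:* $p(s)>p(t)$;
2. *1/p Mechanism:* $p(s)/y(s)>p(t)/y(t)$;
3. *Shadowing Method:* $p(s)-y(s)>p(t)-y(t)$.

PROOF. Each constraint is induced by the corresponding matrix, and $e_s\in D_s$. If $s$ is a best report at $p$, then $(1-\varepsilon)p+\varepsilon e_s\in D_s$ for $0<\varepsilon<1$, so the constraint is maximal. By Lemma 3.2, $\bigcap_s\operatorname{cl}(D_s)$ is the set of beliefs at which all reports tie. It consists of the uniform belief in case 1 and of $y$ in cases 2 and 3, so Theorem 4.1 applies. □

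The two conditions on the intersection have separate roles in Step 1, and neither can be dropped.

- *Full support extends the comparison from beliefs to all of $\mathbb R^m$.* For $m=3$ and $\lambda>0$, consider the mechanism with expected payments $(\lambda(2p(1)-1),\,2p(2)-1,\,0)$. Every $\lambda$ induces the same maximal constraint, whose closures meet only at $(\frac12,\frac12,0)$.
- *Having only one common belief makes $M$ invertible.* For $m=4$ and $\lambda>0$, let the four expected payments be $\pm(p(1)-p(2))\pm\lambda(p(3)-p(4))$. Every $\lambda$ induces the same maximal constraint, whose closures meet in a segment through the uniform belief.

In both families, changing $\lambda$ rescales one nonzero difference of rows and fixes another, so it is not a positive-affine transformation.

## 5. EXPRESSIVENESS OF THE QUADRATIC RULE

Under the hypotheses of Theorem 4.1, FW also show that the mechanism comes from the quadratic scoring rule [FW, Theorem 6.2]. They do so by moving the circumcenter of the sites to $y$. We follow their construction, which is now brief because $M^{-1}$ is available. Shrinking the sites toward $y$ also places them inside the simplex.

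**THEOREM 5.1.** *Let $M$, $\mathcal D$, and $y$ be as in Theorem 4.1. There are full-support beliefs $p^1,\dots,p^m$ such that the mechanisms truthful for $\mathcal D$ are exactly the positive-affine transformations of*
$$Q(s,t)=p^s(t)-\tfrac12\|p^s\|^2 .$$
*Moreover, $\mathcal D^M$ is the Voronoi diagram with sites $p^1,\dots,p^m$.*

PROOF. Normalize $My=\mathbf 1$, so that $M$ is invertible by Step 1. Let $a_s$ be the orthogonal projection of the $s$th row of $M$ onto $H=\{z:z\cdot\mathbf 1=0\}$. Then $a_s\cdot z=(Mz)_s$ for $z\in H$.

Solve $(Mu_0)_s=\frac12\|a_s\|^2$ for all $s$, and put $u=u_0-(u_0\cdot\mathbf 1)y\in H$. Then
$$\|a_s-u\|^2=\|a_s\|^2-2(Mu)_s+\|u\|^2=2\,u_0\cdot\mathbf 1+\|u\|^2,$$
which does not depend on $s$. Set $p^s=y+\varepsilon(a_s-u)$, with $\varepsilon>0$ small enough that every $p^s$ has positive entries. For $p\in\Delta_m$ we have $p-y\in H$ and $a_s\cdot(p-y)=(Mp)_s-1$. Expanding the square gives
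$$\|p-p^s\|^2=K(p)-2\varepsilon(Mp)_s,$$
where $K(p)$ does not depend on $s$. This proves the Voronoi claim.

At $p=e_t$ the left side equals $1-2Q(s,t)$. Hence $Q$ is a positive-affine transformation of $M$, and Theorem 4.1 finishes the proof. □

## 6. DISCUSSION AND CONCLUSION

Power diagrams describe which constraints admit a truthful mechanism, but their structure theory is not needed for the uniqueness theorem of FW. When a maximal constraint has a single common belief and that belief has full support, the normalized payment matrix is a change of coordinates to Output Agreement. Uniqueness then follows from $m$ test vectors and one sum.

The argument is specific to this setting. It does not count the truthful mechanisms when the common belief is on the boundary, is not unique, or does not exist, and it does not cover non-maximal constraints. For maximal constraints of these kinds, the facet-based methods discussed in Section 1 remain the natural tool.
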